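# THE BAYES ERROR OF BLACK BOX SHIFT ESTIMATION FOR EVERY CONFUSION MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized black box shift estimation learns to recover a test label distribution from a histogram of pseudo-labels. The known bounds on its Bayes error under a uniformly random label distribution can be exponentially far apart in the number of classes $K$, and they require an invertible confusion matrix. We determine this error within a factor $O(\log K)$ for every confusion matrix, sample size and direction. It is given by the expected inverse of the Fisher information plus the Hessian of the logarithmic barrier of the simplex. The factor $\log K$ is optimal for this formula. We also give a deterministic version in terms of regularized $\ell_1$ Lewis weights. As a consequence, with unlimited test data the optimal $L^1$ error is $\Theta(1-\operatorname{rank}(C)/K)$ for every confusion matrix $C$, with absolute constants.

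## 1 INTRODUCTION

A classifier trained on long-tailed data can be adjusted to a new label distribution once that distribution has been estimated. Anonymous [LSC] propose to learn the estimator itself. Their framework, generalized black box shift estimation (GBBSE), trains a network on simulated label distributions. Its benchmark is the Bayes error, the least mean squared error of any function of the pseudo-label histogram.

For a uniformly random label distribution, $M$ test samples and an invertible confusion matrix $C$, Theorem 3.2 of [LSC] bounds the Bayes error by

$$\frac{K-1}{K(M+K+1)\,|\det C|\,\sigma_{\min}^2}.\tag{1}$$

The accompanying lower bound does not involve $C$. If a classifier is correct half of the time and guesses otherwise, the two bounds are more than $2^{K-1}$ apart. If $C$ loses a single rank, (1) is infinite.

We ask: **what does the Bayes error depend on, and how much is lost when the confusion matrix cannot be inverted?**

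The answer involves the boundary of the simplex. A random label distribution has a few very rare classes, and their frequencies cannot become negative. These constraints act as extra measurements, even in directions that the classifier does not see.

The paper has four results. **1)** We give a formula for the Bayes error that is accurate within $O(\log K)$, with no assumption on $C$ or $M$. **2)** We show that this factor cannot be reduced. **3)** We give a deterministic upper bound, computed by a fixed-point iteration, and a condition under which it is nearly tight. **4)** We prove that each lost rank costs $\Theta(1/K)$ in $L^1$ error.

## 2 Related Work

**Label shift estimation.** The guarantees of Lipton et al. (2018), Azizzadenesheli et al. (2019), Garg et al. (2020) and Dussap et al. (2023) divide by a smallest eigenvalue or singular value. They apply to individual label distributions and account for estimating $C$, which we do not. However, they become vacuous for singular $C$. Tasche (2021) studies the asymptotic Cramér–Rao benchmark for two classes, and Ziegler & Czyż (2024) develop posterior inference for black box quantification. Bound (1) is the closest result to ours. We know of no earlier two-sided estimate with a polylogarithmic gap for all $C$ and $M$.

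**Bayesian risk bounds.** The van Trees inequality (Gill & Levit, 1995) does not apply directly to the uniform prior, whose density jumps at the boundary. Bobrovsky et al. (1987) give weighted versions, and Aras et al. (2019) give lower bounds for log-concave priors. We use the van Trees argument after revealing side information, and match it using the inequality of Brascamp & Lieb (1976).

**Constraints as information.** Nonnegativity can identify sparse solutions of underdetermined systems (Donoho & Tanner, 2005). Hard constraints also let nonlinear reconstruction beat linear reconstruction for random frames (Powell & Whitehouse, 2014). Here the unknown vector is dense and the matrix is arbitrary. Our weights are a regularized form of those of Lewis (1978), and the contraction that computes them is due to Cohen & Peng (2015).

## 3 The Bayes Error of GBBSE

We first fix notation, then state the general formula and its deterministic version. All proofs are in the appendices.

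### 3.1 Preliminaries

**Problem Setting.** Let $K\ge2$ and $M\ge1$. The known matrix $C\in\mathbb R^{L\times K}$ is nonnegative, has columns summing to one, and has no zero row. Its entry $C_{ji}$ is the probability of output $j$ given class $i$. Outputs may be pseudo-labels or any finite quantization of the logits.

The label distribution $\pi$ is uniform on the simplex, and we observe $N\sim\mathrm{Multinomial}(M,C\pi)$. Put

$$x=K\pi,\qquad m=M/K,\qquad \ell=\log(eK),\qquad S=\mathbb E\,\mathrm{Cov}(x\mid N).$$

The Bayes error of [LSC] is $\epsilon_2=K^{-2}\operatorname{tr}S$. We also study $\epsilon_1=\inf_g\mathbb E\|g(N)-\pi\|_1$, the loss in their bound on classification error.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Between matrices they refer to the positive semidefinite order. Powers and quotients of vectors are coordinatewise.

Let $T=\mathbf 1^\perp$. If $Q$ is positive definite on $T$, then $Q^-$ denotes the inverse of its compression to $T$, extended by zero on $\mathbf 1$:

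$$\theta^\top Q^-\theta=\max_{v\in T}\,(2\theta\cdot v-v^\top Qv).$$

The Fisher information of the sample about $x$ is $J(x)=m\,C^\top\operatorname{diag}(Cx)^{-1}C$. We write $J=J(\mathbf 1)$.

### 3.2 Fisher Information and a Barrier Determine the Error

Define

$$H(x)=J(x)+\operatorname{diag}(x^{-2}),\qquad G=\mathbb E\,H(x)^-.\tag{2}$$

The second term of $H$ is the Hessian of the barrier $-\sum_i\log x_i$.

**Theorem 3.1** (Bayes error for an arbitrary confusion matrix)**.** *For all $K$, $M$ and $C$,*

$$G\ \lesssim\ S\ \lesssim\ \ell\,G.$$

*Moreover, $\mathbb E|g(N)-\theta\cdot x|\gtrsim(\theta^\top G\theta)^{1/2}$ for every $\theta\in\mathbb R^K$ and every real-valued estimator $g$.*

**Remark.** The uniform prior is worth about one extra measurement of each class frequency, with constant *relative* error. The theorem determines $\epsilon_2$ within $O(\ell)$. It also determines $\epsilon_1$ within $O(\sqrt\ell)$, as $K^{-1}\sum_i\sqrt{G_{ii}}$. Evaluating $G$ needs only draws from the prior and matrix inversion. See Appendix A.

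**Theorem 3.2** (Both ends are attained)**.** *A constant classifier has $S\preceq2G$. For every sufficiently large $K$, there are a $K\times K$ confusion matrix and a sample size with $\operatorname{tr}S\gtrsim\ell\operatorname{tr}G$.*

**Remark.** The logarithm is therefore needed even for the scalar error $\epsilon_2$. See Appendix B.

### 3.3 A Deterministic Version

Consider the following equations for $s\in(0,\infty)^K$:

$$V=\big(J+\operatorname{diag}(1/s)\big)^-,\qquad s_i=\sqrt{V_{ii}}.\tag{3}$$

When $J$ is zero on a subspace and infinite elsewhere, they define the $\ell_1$ Lewis weights of that subspace. Let

$$\gamma=\mathbb E\min_j\frac{(Cx)_j}{(C\mathbf 1)_j}\in(0,1].$$

**Theorem 3.3** (Bayes error from Lewis weights)**.** *Equations (3) have a unique solution. It satisfies $s_i\le1$, and iterating (3) converges to it geometrically. For all $K$, $M$ and $C$,*

$$\gamma\,\ell^{-2}\,V\ \lesssim\ S\ \lesssim\ V.$$

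**Remark.** The upper bound has no logarithm. If every entry of $C$ is at least $\gamma_0$ times the average of its row, then $\gamma\ge\gamma_0$. For intuition, suppose $x_i$ is known to accuracy $s_i$. Its constraint matters with probability about $s_i$ and then supplies precision $s_i^{-2}$, which averages to $1/s_i$. See Appendix C.

Let $0\le\lambda_1\le\dots\le\lambda_{K-1}$ be the eigenvalues of $C^\top\operatorname{diag}(C\mathbf 1)^{-1}C$ on $T$.

**Theorem 3.4** (The cost of a lost rank)**.** *For all $K$, $M$ and $C$,*

$$\frac{K-\operatorname{rank}C}{K}\ \lesssim\ \epsilon_1\ \lesssim\ \min_{0\le d\le K-1}\Bigg\{\frac dK+\Big(\frac1M\sum_{k>d}\frac1{\lambda_k}\Big)^{1/2}\Bigg\}.$$

*In particular, $\lim_{M\to\infty}\epsilon_1\asymp1-\operatorname{rank}(C)/K$.*

**Remark.** The $d$ worst eigenvalues can be ignored at a price of order $d/K$. Up to constants, the limiting error does not depend on the position of the kernel. See Appendix D.

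## 4 In-depth Analyses

**Can a direction that the classifier does not see be estimated?** Yes. Let $K\ge4$ be even, let $\theta_i=(-1)^i/\sqrt K$, and take

$$C=\tfrac14(I-\theta\theta^\top)+\tfrac3{4K}\mathbf 1\mathbf 1^\top.$$

Since $C\theta=0$, the variable $\theta\cdot x$ is uncorrelated with $N$. No affine estimator improves on its prior variance $K/(K+1)$, whatever the sample size.

Here $\gamma\ge1/2$. By symmetry all $s_i$ equal one number $s$, and (3) gives

$$Ks^2=s+\frac{K-2}{m/16+1/s},\qquad\theta^\top V\theta=s.$$

For $M\ge K$ this yields $s\asymp\sqrt{K/M}+1/K$. By Theorem 3.3, the Bayes risk for $\theta\cdot x$ lies between constant multiples of $s/\ell^2$ and $s$. Up to logarithms, it decreases as $M^{-1/2}$ throughout $K\le M\le K^3$.

**How do the results compare with (1)?** For $C=\frac12I+\frac1{2K}\mathbf 1\mathbf 1^\top$, Theorem 3.3 gives $\epsilon_2\lesssim1/(M+K)$, whereas (1) has order $2^K/(M+K)$.

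The lower bound in [LSC] also needs a small correction. For $C=I$, conjugacy gives $\epsilon_2=\frac{K-1}{(K+1)(M+K)}$, slightly below the stated $\frac{K-1}{K(M+K+1)}$.

## 5 Conclusion

The Bayes error of GBBSE is governed by Fisher information together with the boundary of the simplex, and it remains small when a few ranks are lost. Our results assume a known confusion matrix and a uniform prior. We have not determined the best power of $\ell$ in Theorem 3.3.

## References

[LSC] Anonymous. Learning label shift correction for test-agnostic long-tailed recognition. Manuscript under review.

E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

K. Azizzadenesheli, A. Liu, F. Yang, and A. Anandkumar. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.

B. Bobrovsky, E. Mayer-Wolf, and M. Zakai. Some classes of global Cramér–Rao bounds. *Annals of Statistics*, 1987.

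B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 1987.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

D. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 2005.

B. Dussap, G. Blanchard, and B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.

S. Garg, Y. Wu, S. Balakrishnan, and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

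D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

A. Powell and J. T. Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. arXiv:1405.7094, 2014.

D. Tasche. Minimising quantifier variance under prior probability shift. arXiv:2107.08209, 2021.

A. Ziegler and P. Czyż. Bayesian quantification with black-box estimators. *TMLR*, 2024.

## A Proof of Theorem 3.1

### A.1 Tools

We use three published inequalities.

- **Brascamp–Lieb.** If $Z$ has density $e^{-U}$ on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$, then $\mathrm{Var}(\theta\cdot Z)\le\mathbb E\,\theta^\top(\nabla^2U(Z))^{-1}\theta$.
- **Van Trees.** Suppose a scalar parameter has an absolutely continuous prior density, vanishing at the ends of its support, with Fisher information $I_0$. If the data density is absolutely continuous in the parameter, with Fisher information at most $I_1$, then the Bayes risk is at least $1/(I_0+I_1)$.
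- **Harris (1960).** Nonnegative nondecreasing functions $f,g$ of independent variables satisfy $\mathbb Efg\ge\mathbb Ef\,\mathbb Eg$.

Fix $\theta\notin\mathbb R\mathbf 1$; for constant $\theta$ there is nothing to prove. If $Q=\sum_ku_ku_k^\top/c_k$, with $c_k>0$, is positive definite on $T$, then

$$\theta^\top Q^-\theta=\min\Big\{\sum_kc_k\alpha_k^2:\ \theta-\sum_k\alpha_ku_k\in\mathbb R\mathbf 1\Big\}.\tag{4}$$

Indeed, for feasible $\alpha$ and $v\in T$, we have $2\theta\cdot v\le\sum_kc_k\alpha_k^2+v^\top Qv$. Equality holds at $v=Q^-\theta$ and $\alpha_k=u_k\cdot v/c_k$.

For positive vectors $p,y$, put $\Phi(p,y)=\theta^\top(J(p)+\operatorname{diag}(1/y))^-\theta$. By (4),

$$\Phi(p,y)=\min\Big\{\frac1m\sum_j(Cp)_ja_j^2+\sum_iy_iw_i^2:\ \theta-C^\top a-w\in\mathbb R\mathbf 1\Big\}.\tag{5}$$

Thus $\Phi$ is nondecreasing, concave and homogeneous of degree one in $(p,y)$. Write $\varphi(z)=\Phi(z,z^2)=\theta^\top H(z)^-\theta$. The ratio $\varphi(tz)/\varphi(z)$ lies between $t$ and $t^2$.

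Throughout the appendices, $X$ has independent standard exponential coordinates and $\delta=1/K$. We write $X=\tau x$, where $\tau=K^{-1}\sum_iX_i$ is independent of $x$. Since $\mathbb E\tau=1$ and $\mathbb E\tau^2\le3/2$, the Paley–Zygmund inequality gives $\mathbb P(\tau\ge1/2)\ge1/6$. Hence

$$\mathbb E\varphi(X)\asymp\theta^\top G\theta,\qquad\mathbb E\sqrt{\varphi(X)}\asymp\mathbb E\sqrt{\varphi(x)}.\tag{6}$$

**Lemma A.1.** *Let $\psi>0$ be nondecreasing, with $\psi(kz)\le k^2\psi(z)$ for $k\ge1$ and $\mathbb E\psi(X)<\infty$. Then:*

*(a) $\mathbb E\psi(X+\delta\mathbf 1)\le e\,\mathbb E\psi(X)$.*

*(b) $\mathbb P(\psi(X)\le r^2)\le r\sqrt{2/\mathbb E\psi(X)}$ for all $r>0$. In particular, $\mathbb E\sqrt{\psi(X)}\asymp\sqrt{\mathbb E\psi(X)}$.*

*Proof.* The event $\min_iX_i\ge\delta$ has probability $1/e$, and conditionally on it $X$ has the law of $X+\delta\mathbf 1$. This proves (a).

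For (b) we adapt the argument of Bollobás & Thomason (1987). Let $q=\mathbb P(\psi(X)\le r^2)$, and assume $q>0$. The coordinatewise minimum of $k$ independent copies of $X$ has the law of $X/k$. Therefore

$$\mathbb P(\psi(X)>k^2r^2)\le\mathbb P(\psi(X/k)>r^2)\le(1-q)^k.$$

So $\sqrt{\psi(X)}/r$ is stochastically dominated by a geometric variable with mean $1/q$. This gives $\mathbb E\psi(X)\le2r^2/q^2$. □

### A.2 Lower bound

Write $X_i=B_i\xi_i$, with independent $B_i\sim\mathrm{Beta}(1,3)$ and $\xi_i\sim\mathrm{Gamma}(4)$. Condition on $B$, and put $b=KB/\sum_iB_i$. Then

$$x_i/b_i=\xi_i/\bar\xi,\qquad\bar\xi=\sum_l(b_l/K)\xi_l.$$

For $k\in\{\pm1,\pm2\}$, Jensen's inequality applied to $\bar\xi^{-k}$ gives

$$\mathbb E[(x_i/b_i)^k\mid B]\le\mathbb E\xi_1^2\,\mathbb E\xi_1^{-2}<4.$$

Also, $(Cb)_j/(Cx)_j$ is at most the average of the $b_i/x_i$ with weights $C_{ji}b_i/(Cb)_j$. These facts and the concavity of $\Phi$ give

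$$\mathbb E[H(x)\mid B]\preceq4H(b),\qquad\mathbb E[\varphi(x)\mid B]\le4\varphi(b).\tag{7}$$

Given $B$, the joint density of $(x,N)$, as a function of $x$, is

$$f(x,N)\propto\prod_ix_i^3\,\Big(\sum_ix_i/b_i\Big)^{-4K}\prod_j(Cx)_j^{N_j}.$$

Both $f$ and its gradient vanish on the boundary of the simplex. For $v\in T$, integration by parts gives

$$\mathbb E[(\partial_v\log f)^2\mid B]=-\mathbb E[\partial_v^2\log f\mid B]\le3\,\mathbb E[v^\top H(x)v\mid B]\le12\,v^\top H(b)v.$$

Here we used $\mathbb E[N\mid x]=mCx$ and dropped the nonpositive contribution of the middle factor of $f$.

Take $v=H(b)^-\theta$, so that $\theta\cdot v=v^\top H(b)v=\varphi(b)$. Let $\chi_r$ clip its argument to $[-r,r]$. Another integration by parts gives

$$\varphi(b)\,\mathbb P(|\theta\cdot x-g(N)|<r\mid B)=-\mathbb E[\chi_r(\theta\cdot x-g(N))\,\partial_v\log f\mid B]\le r\sqrt{12\varphi(b)}.$$

For $r=\sqrt{\varphi(b)/48}$ the probability is at most $1/2$. By (7), (6) and Lemma A.1(b),

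$$\mathbb E|\theta\cdot x-g(N)|\gtrsim\mathbb E\sqrt{\varphi(b)}\gtrsim\mathbb E\sqrt{\varphi(x)}\gtrsim(\theta^\top G\theta)^{1/2}.$$

Taking $g$ to be the posterior mean yields $S\gtrsim G$.

### A.3 Upper bound

The uniform prior has no curvature. We create curvature by adding an independent perturbation, which can only make estimation harder.

**Lemma A.2.** *Let $X'_i$ be independent and square integrable, with densities $e^{-u}F_i(u)$ on $(0,\infty)$. Suppose each $F_i$ is smooth and increasing, with $F_i(0+)=0$ and $(\log F_i)''<0$. Put $y_i=-1/(\log F_i)''(X_i')$. Then*

$$\theta^\top S\theta\le8\,\mathbb E\,\Phi(X'+y/X',\,y).$$

*Proof.* Put $m'=m/4$. For a positive random vector $\Lambda$, consider observing $\sum_i\Lambda_i$ and conditionally independent Poisson counts $N_j$ with means $m'(C\Lambda)_j$. Let $\mathcal R(\Lambda)$ be the Bayes risk for $\theta\cdot\Lambda$.

*Step 1: comparison with the original experiment.* Take $\Lambda=X$. The pair consisting of $\tau$ and the total count $n$ is independent of $x$. Given this pair, we have the original experiment with $n$ samples and target $\tau\,\theta\cdot x$. Bayes risk is nonincreasing in the sample size, and $\mathbb P(n>M\mid\tau)\le\tau/4$. Since $\mathbb E\tau^3=(1+2/K)\mathbb E\tau^2$,

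$$\mathcal R(X)\ge\mathbb E[\tau^2(1-\tau/4)]\,\theta^\top S\theta\ge\tfrac12\theta^\top S\theta.$$

*Step 2: perturbation.* By convolution, $X'$ has the law of $X+Z$, where the $Z_i$ are independent of each other and of $X$, with densities $e^{-u}F_i'(u)$. Each Poisson count splits into a part from $X$ and a part from $Z$. Revealing $Z$ and its counts leaves the experiment for $X$. Thus $\mathcal R(X)\le\mathcal R(X')$.

*Step 3: posterior variance.* Put $q=CX'$. Apply Brascamp–Lieb to the posterior on the slice where $\sum_iX_i'$ is fixed, and average over the data:

$$\mathcal R(X')\le\mathbb E\,\theta^\top\big(C^\top\operatorname{diag}(N/q^2)C+\operatorname{diag}(1/y)\big)^-\theta.$$

Condition on $X'$, and let $(a,w)$ attain $\Phi(X'+y/X',y)$ in (5). In (4), use the coefficients

$$\tilde a_j=\frac{a_jN_j}{m'q_j},\qquad\tilde w=w+C^\top(a-\tilde a).$$

They are feasible, and $\tilde a_j=0$ when $N_j=0$. The $\tilde a_j$ are independent, with means $a_j$ and variances $a_j^2/(m'q_j)$. The expected cost is therefore

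$$\sum_j\frac{q_ja_j^2}{m'}+\sum_iy_iw_i^2+\sum_{i,j}\frac{y_iC_{ji}^2a_j^2}{m'q_j}.$$

Since $C_{ji}/q_j\le1/X_i'$, this is at most $4\Phi(X'+y/X',y)$. □

Apply the lemma with $X_i'\sim\mathrm{Gamma}(1+1/\ell)$. Then $y=\ell X'^2$, so

$$\theta^\top S\theta\le16\,\ell\,\mathbb E\varphi(X').$$

For $\delta\le u\le1$ we have $u^{1/\ell}\ge1/e$, and hence $\mathbb P(X_i'\le u)\ge u/(2e^2)\ge u/15$. For $u\ge1$, comparison with $\mathrm{Gamma}(2)$ gives $\mathbb P(X_i'>u)\le(1+u)e^{-u}\le e^{-u/4}$.

Thus $\mathbb P(X_i'>u)\le e^{-u/15}$ for all $u\ge\delta$, and $X_i'$ is stochastically dominated by $15(X_i+\delta)$. Monotonicity, Lemma A.1(a) and (6) give $\mathbb E\varphi(X')\lesssim\theta^\top G\theta$. This proves Theorem 3.1. □

## B Proof of Theorem 3.2

**Constant classifier.** Here $J(x)$ vanishes on $T$. For a unit vector $\theta\in T$, formula (4), exchangeability and Cauchy–Schwarz give

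$$\theta^\top G\theta=\mathbb E\min_c\sum_ix_i^2(\theta_i-c)^2=K\,\mathbb E\frac{x_1^2x_2^2}{\|x\|_2^2}\ge K\frac{(\mathbb Ex_1x_2)^2}{\mathbb E\|x\|_2^2}=\frac{K}{2(K+1)}=\tfrac12\theta^\top S\theta.$$

**Construction for the logarithm.** Let $d=\lfloor((K-1)/2)^{1/3}\rfloor\ge4$ and $n=d^2$. Choose a class, labelled $0$, and $2d$ disjoint blocks $I_{g,\pm}$ ($g\le d$) of $n$ other classes each. Let $\mathcal W$ be the span of:

- the vector $\mathbf 1$;
- the differences $e_i-e_l$ within each block;
- the vectors $e_i$ for classes $i\ne0$ outside all blocks;
- the vectors $\mathbf 1_{I_{g,+}}-\mathbf 1_{I_{g,-}}+d^{-1/2}e_0$.

Let $P$ be the orthogonal projection onto $\mathcal W\cap T$. Then $C=(\mathbf 1\mathbf 1^\top+P/2)/K$ is a confusion matrix with row space $\mathcal W$.

**The Bayes risk stays large.** Reveal $CX$, or equivalently $Cx$ and $\tau$. The resulting Bayes risk for $X_0$ is at most $\mathbb E\tau^2\,S_{00}\le\frac32S_{00}$, for every $M$.

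The variables $Z_{g,\pm}=n\min_{i\in I_{g,\pm}}X_i$ are independent standard exponentials. They are independent of the differences within blocks. After discarding independent information, the observations are

$$Y_g=\Delta_g+X_0/\sqrt d,\qquad R=X_0+\sum_g|\Delta_g|+E.$$

Here the $\Delta_g=Z_{g,+}-Z_{g,-}$ are standard Laplace variables, and $E=2\sum_g\min(Z_{g,+},Z_{g,-})$ is an independent $\mathrm{Gamma}(d)$ variable. Let $f_d$ be its density. Given $X_0=t$, the data density is

$$\prod_g\tfrac12e^{-|Y_g-t/\sqrt d|}\cdot f_d\Big(R-t-\sum_g|Y_g-t/\sqrt d|\Big).$$

Its score is $\sigma+(\sigma-1)(\log f_d)'(E)$, where $\sigma=d^{-1/2}\sum_g\operatorname{sign}\Delta_g$. Its Fisher information is thus $1+2/(d-2)\le2$.

Write $X_0=B_0\xi_0$ as in A.2. Given $B_0$, the prior has Fisher information $1/(2B_0^2)$. Van Trees gives

$$S_{00}\gtrsim\mathbb E\big(2+1/(2B_0^2)\big)^{-1}\gtrsim1.$$

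**The formula becomes small.** By (5), as $M\to\infty$, the quantity $\varphi(X)$ decreases to

$$\min\Big\{\sum_iX_i^2w_i^2:\ \theta-w\in\mathcal W\Big\}.$$

We bound this for each $\theta=e_i$. It is zero for $i\ne0$ outside the blocks. For $i\in I_{g,\pm}$, take $w=e_{g,\pm}$, the coordinate vector of the block minimum. The cost is $Z_{g,\pm}^2/n^2$, and these costs have expected total $4/d$.

For $i=0$, the vector $w=-n\sqrt d\sum_gc_g(e_{g,+}-e_{g,-})$ is feasible whenever $\sum_gc_g=1$. So is $w=e_0$. Optimizing over $c$ bounds the minimum by

$$\min\{X_0^2,\ d/\Xi\},\qquad\Xi=\sum_g(Z_{g,+}^2+Z_{g,-}^2)^{-1}.$$

Each summand of $\Xi$ exceeds $u\ge1$ with probability $\asymp1/u$. After truncation at $d$, it has mean $\asymp\log d$ and second moment $O(d)$. By Chebyshev's inequality, $\Xi\gtrsim d\log d$ outside an event of probability $O(\log^{-2}d)$. This event is independent of $X_0$.

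By (6) and dominated convergence, $\lim_{M\to\infty}\operatorname{tr}G\lesssim1/\log d\asymp1/\ell$. Any sufficiently large $M$ proves the claim. □

## C Proof of Theorem 3.3

### C.1 The fixed point

Changing every $s_i$ by a factor within $e^{\pm r}$ changes $V$ by a factor within $e^{\pm r}$ in the positive semidefinite order. Thus $s\mapsto(\sqrt{V_{ii}})_i$ is a $\frac12$-contraction for the complete metric $\max_i|\log(s_i/s_i')|$. At its unique fixed point, $V\preceq\operatorname{diag}(s)$ gives $s_i^2\le s_i$.

Both bounds below use the same identities. Let $Q=Q_0+\operatorname{diag}(W)$, with deterministic $Q_0\succeq0$ and independent $W_i>0$. Let $Q_{(i)}$ be $Q$ with $W_i$ set to zero. It is still positive definite on $T$. Put

$$z=Q^-\theta,\qquad\zeta_i=(Q_{(i)}^-\theta)_i,\qquad h_i=(Q_{(i)}^-)_{ii},\qquad A=\mathbb EQ^-.$$

The pair $(\zeta_i,h_i)$ is independent of $W_i$. The Sherman–Morrison formula on $T$ and the definition of $z$ give

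$$z_i=\frac{\zeta_i}{1+W_ih_i},\qquad(Q^-)_{ii}=\frac{h_i}{1+W_ih_i},\qquad\theta^\top A\theta=\mathbb Ez^\top Q_0z+\sum_i\mathbb EW_iz_i^2.\tag{8}$$

### C.2 Upper bound

Apply Lemma A.2 with $F_i(u)\propto\exp(\sqrt u-\sqrt{s_i/u})$. The normalizing constants are $\asymp1$ because $s_i\le1$. We have

$$1/y_i=\tfrac14X_i'^{-3/2}+\tfrac34s_i^{1/2}X_i'^{-5/2}.$$

Put $Y_i=\min(X_i',1)$. Conditionally on $Y_i=1$, the moments of $X_i'$ are bounded by absolute constants. Treating the cases $Y_i<1$ and $Y_i=1$ separately gives

$$\mathbb E[X_i'+y_i/X_i'\mid Y]\lesssim1,\qquad\mathbb E[y_i\mid Y]\lesssim\big(1+s_i^{1/2}Y_i^{-5/2}\big)^{-1}.$$

The density of $X_i'$ is $\gtrsim1$ on $[s_i,1]$. Hence $Y_i$ is stochastically dominated by a constant multiple of $s_i+U_i$, with independent $U_i$ uniform on $[0,1]$. Concavity and monotonicity of $\Phi$ now give $S\lesssim A$, where

$$Q_0=J+I,\qquad W_i=s_i^{1/2}(s_i+U_i)^{-5/2}.$$

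Here $h_i\le1$, and $W_i\le2^{5/2}$ with probability at least $1/2$. So (8) implies $\mathbb Eh_i\lesssim A_{ii}$.

For $0\le h\le1$, put $u=s_i(1+h/s_i^2)^{2/5}\in[s_i,2]$. The event $U_i\in[u/4,u/2]$ has probability $u/4$, and on it $W_i\asymp1/(s_i^2+h)$. Therefore

$$\kappa_i(h):=\mathbb E\frac{W_i}{(1+W_ih)^2}\gtrsim\frac1{s_i}\big(1+h/s_i^2\big)^{-3/5}.$$

Let $\beta=1+\max_iA_{ii}/s_i^2$. By Cauchy–Schwarz, Jensen's inequality and $|z_i|\le|\zeta_i|$,

$$\mathbb EW_iz_i^2=\mathbb E\zeta_i^2\kappa_i(h_i)\ge\frac{(\mathbb E|\zeta_i|)^2}{\mathbb E[1/\kappa_i(h_i)]}\gtrsim\beta^{-3/5}\frac{(\mathbb Ez_i)^2}{s_i}.$$

Since $\mathbb Ez=A\theta$, the last identity in (8) gives

$$\theta^\top A\theta\gtrsim\beta^{-3/5}(A\theta)^\top\big(J+\operatorname{diag}(1/s)\big)(A\theta).$$

This holds for all $\theta$, and $A$ is invertible on $T$. Hence $A\lesssim\beta^{3/5}V$. The diagonal entries give $\beta\le1+O(\beta^{3/5})$, so $\beta\lesssim1$. Thus $S\lesssim V$.

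### C.3 Lower bound

Now take $Q_0=J$ and $W_i=(X_i+\delta)^{-2}$. The function $\psi(X)=\Phi(\mathbf 1,X^2)$ satisfies the hypotheses of Lemma A.1. By (5),

$$\varphi(X)\ge\min\Big\{1,\ \min_j\frac{(CX)_j}{(C\mathbf 1)_j}\Big\}\,\psi(X).$$

Both factors are nondecreasing in $X$. The first has expectation at least $\gamma\,\mathbb E\min(1,\tau)\gtrsim\gamma$. Theorem 3.1, Harris's inequality and Lemma A.1(a) give $S\gtrsim G\gtrsim\gamma A$. It remains to prove $A\gtrsim V/\ell^2$.

Put $r_i=\sqrt{h_i}+\delta$, so that $(X_i+\delta)^2+h_i\asymp X_i^2+r_i^2$. Let $\mathbb E_i$ integrate over $X_i$ only. By (8),

$$|\mathbb E_iW_iz_i|\lesssim|\zeta_i|\,\mathbb E_i\frac1{X_i^2+r_i^2},\qquad\mathbb E_iW_iz_i^2\gtrsim\zeta_i^2\,\mathbb E_i\frac{X_i^2}{(X_i^2+r_i^2)^2}.$$

For $r_i\le1$, both integrals have order $1/r_i$. For $r_i\ge1$, their orders are $r_i^{-2}$ and $r_i^{-4}$. Cauchy–Schwarz over the remaining variables gives

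$$(\mathbb EW_iz_i)^2\lesssim\nu_i\,\mathbb EW_iz_i^2,\qquad\nu_i=\mathbb E(1+1/r_i).$$

For every $v\in T$ it follows that

$$\theta\cdot v=\mathbb Ez^\top Jv+\sum_iv_i\,\mathbb EW_iz_i\lesssim(\theta^\top A\theta)^{1/2}\big(v^\top(J+\operatorname{diag}\nu)v\big)^{1/2}.$$

Thus $A\gtrsim(J+\operatorname{diag}\nu)^-$.

Put $a_i=\sqrt{A_{ii}}$, and note that $a_i^2\le\mathbb E(X_i+\delta)^2\lesssim1$. For $\theta=e_i$ we have $h_i\ge(Q^-)_{ii}\ge\psi(X)$. The two parts of Lemma A.1 therefore give $\mathbb P(\sqrt{h_i}\le r)\lesssim r/a_i$. Consequently,

$$\nu_i=1+\int_0^\infty\frac{\mathbb P(\sqrt{h_i}\le r)}{(r+\delta)^2}\,dr\lesssim1+\frac1{a_i}\int_0^1\frac{r\,dr}{(r+\delta)^2}\lesssim\frac\ell{a_i}.$$

With $\omega=\min\{1,\min_ia_i/s_i\}$, we obtain $A\gtrsim(\omega/\ell)V$. If $\omega<1$, the diagonal entries give $\omega^2\gtrsim\omega/\ell$. In either case $\omega\gtrsim1/\ell$, and so $A\gtrsim V/\ell^2$. □

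## D Proof of Theorem 3.4

**Upper bound.** Put $D=\operatorname{diag}(1/s)$. Using the posterior mean and Theorem 3.3,

$$K\epsilon_1\le\sum_i\sqrt{S_{ii}}\lesssim\sum_is_i=\operatorname{tr}(DV).$$

Let $T'\subset T$ be spanned by the eigenvectors with indices $k>d$. Choose a basis $v_1,\dots,v_{K-1}$ of $T$, orthonormal for $J+D$, whose last $K-1-d$ vectors span $T'$. Then $V=\sum_kv_kv_k^\top$, and each of the first $d$ terms contributes at most one to $\operatorname{tr}(DV)$.

The remaining sum $V'$ is the inverse of the compression of $J+D$ to $T'$. Hence $\operatorname{tr}V'\le\sum_{k>d}1/(m\lambda_k)$. Since $V'_{ii}\le s_i^2$,

$$\operatorname{tr}(DV')\le\sum_i\sqrt{V'_{ii}}\le\sqrt{K\operatorname{tr}V'}\le K\Big(\frac1M\sum_{k>d}\frac1{\lambda_k}\Big)^{1/2}.$$

**Lower bound.** The kernel of $C$ lies in $T$, and $J(X)$ vanishes on it. Hence

$$(H(X)^-)_{ii}\ge g_i:=\max_{v\in\ker C}\Big(2v_i-\sum_lv_l^2/X_l^2\Big).$$

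The numbers $g_i/X_i^2$ are the diagonal entries of the orthogonal projection onto $\operatorname{diag}(X)^{-1}\ker C$. They sum to $K-\operatorname{rank}C$.

Minimizing the quadratic form subject to $v_i=1$ shows that $1/g_i=1/X_i^2+1/h_i$, where $h_i\in[0,\infty]$ does not depend on $X_i$. Integrating over $X_i$ gives

$$\mathbb E\frac{g_i}{X_i^2}=\mathbb E\frac{h_i}{X_i^2+h_i}\lesssim\mathbb E\min(1,\sqrt{h_i}).$$

On the event $X_i\ge1$ we have $g_i\ge\frac12\min(1,h_i)$. The right side is therefore $\lesssim\sqrt{\mathbb Eg_i}$, which is $\lesssim\sqrt{G_{ii}}$ by (6). Summing over $i$ and applying the last assertion of Theorem 3.1,

$$K-\operatorname{rank}C\lesssim\sum_i\sqrt{G_{ii}}\lesssim K\epsilon_1.$$

Finally, $\epsilon_1$ is nonincreasing in $M$, and exactly $K-\operatorname{rank}C$ of the $\lambda_k$ vanish. Taking this value of $d$ in the upper bound proves the limit statement. □
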